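# Linear-Quadratic $N$-person Games with Ergodic Cost: a Short Proof and a Correction of the Bardi–Priuli Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Bardi and Priuli on $N$-person games with independent linear dynamics, nondegenerate noise and long-time-average quadratic cost, positive definite in each player's control and own state. The quadratic-Gaussian solutions of the associated Hamilton–Jacobi–Bellman and Kolmogorov–Fokker–Planck system correspond bijectively to the solutions of one linear system for the means. Each yields an affine Nash equilibrium among ergodic strategies adapted to the player's own noise. One implication of the original theorem is false as stated: its Sylvester condition is not necessary for existence. We give a counterexample, and show that this condition characterizes the case in which the solutions obey the original formulas. All the other assertions of the theorem are proved in full.

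## 1 Introduction

Let $N$ players move in $\mathbb R^d$ according to
$$
dX^i_t=(A^iX^i_t-\alpha^i_t)\,dt+\sigma^i dW^i_t,\qquad X^i_0=x^i,\qquad i=1,\dots,N, \tag{1}
$$
where the $W^i$ are independent Brownian motions and the matrices $\sigma^i$ are invertible. Given $X=(x^1,\dots,x^N)$, player $i$ chooses a control $\alpha^i$ adapted to $W^i$ in order to minimize
$$
J^i(X,\alpha^1,\dots,\alpha^N)=\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Big(\tfrac12(\alpha^i_t)^TR^i\alpha^i_t+F^i(X_t)\Big)dt, \tag{2}
$$
where $F^i(X)=(X-\overline X_i)^TQ^i(X-\overline X_i)$. The cost is assumed positive definite in the player's control and own state.

Following Lasry and Lions [7], one attaches to this game $N$ Hamilton–Jacobi–Bellman (HJB) and $N$ Kolmogorov–Fokker–Planck (KFP) equations in $\mathbb R^d$. The main theorem of Bardi and Priuli [2, Theorem 1], which extends the case $d=1$ of [1], concerns solutions with quadratic value functions and Gaussian densities. It makes three assertions.

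1. Such solutions exist if and only if a condition **(E)** holds, and they are then given by explicit formulas. The condition asks that a linear system $\mathcal B\mu=P$ be solvable, and that the solutions of certain Riccati equations also solve Sylvester equations.
2. The solution is unique if and only if $\mathcal B$ is invertible.
3. In that case it produces a Nash equilibrium in affine feedback form.

We prove all of this, with one unavoidable exception: the Sylvester equations are not necessary for existence. Section 6 gives a counterexample with $d=2$. Our Theorem 1 shows that solvability of $\mathcal B\mu=P$ is by itself necessary and sufficient, and that **(E)** is necessary and sufficient for the existence of a solution obeying the formulas of [2]. Assertions 2 and 3 hold without the Sylvester equations, and assertion 3 holds without uniqueness.

The proof takes as unknowns the closed-loop matrix $G$ and the covariance $V$ of each player. This simplifies the argument of [2] in three ways.

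- After completing a square, the HJB equation says that two quadratic polynomials coincide. We compare them at the mean of the Gaussian, so the averaged cost is never expanded.
- The KFP equation becomes a Lyapunov equation. Differentiating $e^{-tG}Ve^{-tG^T}$ then gives the stability from which both uniqueness and ergodicity follow. This replaces the invariant subspace theory of Riccati equations, Khasminskii's theory and the ergodic theorem for invariant measures, all of which are quoted in [2].
- The Nash property needs only independence and the convergence of two moments. Joint ergodicity of pairs of players is not used.

Beyond calculus and linear algebra we use only Itô calculus. The existence of $(G,V)$ is immediate under **(E)**, and in general it follows from a short finite-dimensional minimization.

The later works that we know to use the theorem, such as Priuli [10] and Cohen and Jian [4], quote it from [2]. We know of no other proof, nor of an earlier correction. The framework, the ansatz and the system $\mathcal B\mu=P$ come from [1, 2], and verification by completing a square is classical. Our equations for $G$ are a rewriting of the Riccati equation of the linear regulator, whose solvability goes back to Kalman [6] and Willems [11]. That equation is used for the present game in [4], and ergodic problems with one controller are treated in [8]. Minimizing a stationary cost in the variables $(GV,V)$ is a standard device of control design, see [3, 9]. The skew-symmetric part of $GV$ is a known measure of irreversibility of an Ornstein–Uhlenbeck process, see [5]. Our contribution is to combine these ideas into a short proof, and to correct the statement.

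Section 2 contains the definitions and the facts about a single player, and Section 3 the main theorem. Sections 4 and 5 deduce the results on quadratic-Gaussian solutions for nearly identical players and in the large population limit. Section 6 contains two examples. References to [2] follow the arXiv version.

## 2 Preliminaries

We write $M>0$ if $M$ is symmetric and positive definite, and $|z|_M^2:=z^TMz$. The Gaussian law with mean $\mu$ and covariance $V>0$, and also its density, is denoted by $\mathcal N(\mu,V)$. We set $\nu^i:=\sigma^i(\sigma^i)^T/2$. The $d\times d$ blocks of $Q^i$ are $Q^i_{jk}$, and the components of $\overline X_i\in\mathbb R^{Nd}$ are $\overline X_i^j\in\mathbb R^d$. The standing assumption is that of [2].

**(H)** For every $i$, $\sigma^i$ is invertible, $Q^i$ is symmetric, $R^i>0$ and $Q^i_{ii}>0$.

When a single player is considered we drop the index $i$ and write $Q$ for $Q^i_{ii}$.

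### 2.1 Admissible strategies

**Definition 2.1** ([2]). A control $\alpha$, progressively measurable for the player's own Brownian motion, is *admissible* if $\mathbb E|\alpha_t|^2$ and $\mathbb E|X_t|^2$ are bounded on bounded time intervals, and there is a probability measure $m$ with finite second moment such that
$$
\lim_{T\to\infty}\frac1T\int_0^T\mathbb E\,g(X_t)\,dt=\int g\,dm \tag{3}
$$
for every polynomial $g$ of degree at most two, locally uniformly in the initial state.

**Proposition 2.1.** *Let $\nu>0$, $V>0$ and $GV+VG^T=2\nu$. Then $e^{-tG}\to0$ as $t\to\infty$, and $V$ is determined by $G$ and $\nu$. For every $\mu\in\mathbb R^d$ the feedback $\alpha(x)=Ax+G(x-\mu)$ is admissible, and the mean and covariance of the state converge to $\mu$ and $V$.*

*Proof.* Let $V_t:=e^{-tG}Ve^{-tG^T}$, and choose $c>0$ with $2\nu\ge cV$. Then
$$
\dot V_t=-2e^{-tG}\nu e^{-tG^T}\le-cV_t .
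$$
Hence $\operatorname{tr}V_t\to0$, and so $e^{-tG}\to0$ because $V>0$. Integrating the equality gives
$$
2\int_0^te^{-sG}\nu e^{-sG^T}ds=V-V_t\longrightarrow V, \tag{4}
$$
which determines $V$. Under the feedback, the state is
$$
X_t=\mu+e^{-tG}(x-\mu)+\int_0^te^{-(t-s)G}\sigma\,dW_s .
$$
Its mean is $\mu+e^{-tG}(x-\mu)$, and its covariance is the integral in (4). Both are bounded and converge, locally uniformly in $x$. This gives admissibility, with $m=\mathcal N(\mu,V)$. $\diamond$

### 2.2 Algebraic Riccati equations

Put $M:=2Q+A^TRA$. For matrices $G$ and $V>0$ consider the system
$$
G^TRG=M,\qquad R(G+A)\ \text{ is symmetric},\qquad GV+VG^T=2\nu. \tag{5}
$$
The Riccati and Sylvester equations of [2] are
$$
Y\nu R\nu Y=M, \tag{6}
$$
$$
Y\nu R-R\nu Y=RA-A^TR. \tag{7}
$$

**Proposition 2.2.** *Let $\nu,R,Q>0$.*

*(i) System (5) has exactly one solution $(G,V)$ with $V>0$.*

*(ii) Equation (6) has exactly one solution $Y>0$. It satisfies (7) if and only if $GV=\nu$, and in that case $(G,V)=(\nu Y,Y^{-1})$.*

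*Proof. Uniqueness in (i).* Given two solutions, $D:=R(G_1-G_2)$ is symmetric, so
$$
G_1^TD+DG_2=G_1^TR(G_1-G_2)+(G_1-G_2)^TRG_2=M-M=0 .
$$
Thus $e^{-tG_1^T}De^{-tG_2}$ is constant in $t$. It tends to $0$ by Proposition 2.1, so $D=0$. Hence $G_1=G_2$, and then $V_1=V_2$.

*Part (ii).* With $L:=(\nu R\nu)^{1/2}$, equation (6) reads $(LYL)^2=LML$. It has exactly one solution $Y>0$, because $LML$ has exactly one positive definite square root.

The pairs with $GV=\nu$ are those of the form $(\nu Y,Y^{-1})$ with $Y>0$. Such a pair always satisfies the third condition in (5), and the first two conditions become (6) and (7). Together with uniqueness this proves (ii). It also proves existence in (i) whenever (7) holds.

*Existence in general.* On the set of pairs with $V>0$ and $GV+VG^T=2\nu$, which contains $(\nu,I)$, we minimize
$$
\Phi(G,V):=\big\|R^{1/2}(G+A)V^{1/2}\big\|^2+2\operatorname{tr}(QV),
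$$
where $\|\cdot\|$ is the Frobenius norm. On a sublevel set of $\Phi$, the matrix $V$ is bounded, and therefore so is $GV^{1/2}$. For unit vectors $\xi$ the constraint gives
$$
\xi^T\nu\xi=\xi^T(GV^{1/2})V^{1/2}\xi\le C\,|V^{1/2}\xi| .
$$
So $V^{-1}$ is bounded too, and hence so is $G$. The sublevel sets are thus compact, and a minimizer exists.

In the variables $Z:=GV$ and $V$, the constraint says that $Z-\nu$ is skew-symmetric, and
$$
\Phi=\operatorname{tr}(Z^TRZV^{-1})+2\operatorname{tr}(A^TRZ)+\operatorname{tr}(MV).
$$
We may vary $Z$ in any skew-symmetric direction $K$ and $V$ in any symmetric direction $U$. The derivative is
$$
2\operatorname{tr}\big(K^TR(G+A)\big)+\operatorname{tr}\big((M-G^TRG)U\big).
$$
Its vanishing for all $K$ and $U$ is precisely the first two conditions in (5). $\diamond$

### 2.3 The HJB and KFP equations

For probability measures $m^j$ with means $\mu^j$ and covariances $V^j$, let $f^i(x;m)$ be the average of $F^i$ with respect to $\prod_{j\ne i}m^j$, with the $i$-th variable fixed at $x$. Since $F^i$ is quadratic,
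$$
f^i(x;m)=F^i(\mu^1,\dots,\mu^{i-1},x,\mu^{i+1},\dots,\mu^N)+\sum_{j\ne i}\operatorname{tr}(Q^i_{jj}V^j). \tag{8}
$$
The *HJB–KFP system* of the game consists of the equations
$$
\begin{cases}
-\operatorname{tr}(\nu D^2v)+\frac12\nabla v^TR^{-1}\nabla v-\nabla v^TAx+\lambda=f(x),\\[2pt]
-\operatorname{tr}(\nu D^2m)-\operatorname{div}\big(m\,(R^{-1}\nabla v-Ax)\big)=0,\qquad m>0,\quad\int m=1,
\end{cases} \tag{9}
$$
written for each player $i$, with unknowns $(v^i,m^i,\lambda^i)$, data $A^i,\nu^i,R^i$ and right-hand side $f=f^i(\cdot\,;m^1,\dots,m^N)$. A solution is *quadratic-Gaussian* (QG) if each triple has the form
$$
v(x)=\tfrac12x^T\Lambda x+\rho^Tx,\qquad m=\mathcal N(\mu,\Sigma^{-1}),\qquad\lambda\in\mathbb R, \tag{10}
$$
with $\Lambda$ symmetric and $\Sigma>0$.

**Lemma 2.1.** *Let $f$ be a quadratic polynomial with Hessian $2Q$. Given a triple (10), set $G:=R^{-1}\Lambda-A$ and $V:=\Sigma^{-1}$. The triple solves (9) if and only if $(G,V)$ solves (5) and*
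$$
\rho=-RG\mu,\qquad\nabla f(\mu)+A^TRA\mu=0,\qquad\lambda=\operatorname{tr}(\nu\Lambda)+f(\mu)+\tfrac12|A\mu|_R^2. \tag{11}
$$

*Proof.* The second condition in (5) is the symmetry of $\Lambda$. Write
$$
b(x):=R^{-1}\nabla v-Ax=G(x-\mu)+b(\mu),\qquad z:=V^{-1}(x-\mu),\qquad S:=GV-\nu .
$$
Since $\nabla m=-mz$, the KFP equation says that the flux $\nu\nabla m+mb=m\,(Sz+b(\mu))$ has zero divergence. That is,
$$
\operatorname{tr}(SV^{-1})-z^TSz-z^Tb(\mu)=0\qquad\text{for all }z\in\mathbb R^d. \tag{12}
$$
This holds if and only if $S$ is skew-symmetric and $b(\mu)=0$, because the trace then vanishes automatically. These two conditions are the third one in (5) and the first one in (11).

Assume them. Since $\frac12\nabla v^TR^{-1}\nabla v-\nabla v^TAx=\frac12|b(x)|_R^2-\frac12|Ax|_R^2$, the HJB equation becomes
$$
\tfrac12|G(x-\mu)|_R^2+\lambda-\operatorname{tr}(\nu\Lambda)=f(x)+\tfrac12|Ax|_R^2 .
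$$
Two quadratic polynomials coincide if and only if their Hessians, gradients and values at $\mu$ agree. These are the three remaining conditions. $\diamond$

## 3 $N$-person game

As in [2], define $\mathcal B\in\mathbb R^{Nd\times Nd}$ and $P\in\mathbb R^{Nd}$ by their blocks
$$
\mathcal B_{ij}:=-Q^i_{ij}-\tfrac12\delta_{ij}(A^i)^TR^iA^i,\qquad P_i:=-\sum_{j=1}^NQ^i_{ij}\overline X_i^j .
$$
Condition **(E)** of [2] is the conjunction of the first two conditions below.

**(E1)** For every player, the positive definite solution of (6) also solves (7).

**(E2)** The matrix $\mathcal B$ and the augmented matrix $[\mathcal B,P]$ have the same rank.

**(U)** The matrix $\mathcal B$ is invertible.

**Theorem 1.** *Assume* **(H)**, *and let $(G^i,V^i)$ be the solution of (5) for player $i$.*

*(i) The QG solutions of the HJB–KFP system correspond bijectively to the solutions $\mu=(\mu^1,\dots,\mu^N)$ of $\mathcal B\mu=P$, through*
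$$
\begin{gathered}
\Sigma^i=(V^i)^{-1},\qquad\Lambda^i=R^i(G^i+A^i),\qquad\rho^i=-R^iG^i\mu^i,\\
\lambda^i=\operatorname{tr}(\nu^i\Lambda^i)+\tfrac12|A^i\mu^i|^2_{R^i}+F^i(\mu)+\sum_{j\ne i}\operatorname{tr}(Q^i_{jj}V^j).
\end{gathered} \tag{13}
$$
*In particular, a QG solution exists if and only if* **(E2)** *holds, and there is exactly one if and only if* **(U)** *holds.*

*(ii) If* **(E)** *holds, then QG solutions exist. In each of them $\Sigma^i$ is the unique positive definite solution of (6) for player $i$, and*
$$
\Lambda^i=R^i(\nu^i\Sigma^i+A^i),\qquad\rho^i=-R^i\nu^i\Sigma^i\mu^i,\qquad i=1,\dots,N. \tag{14}
$$
*Conversely, if some QG solution satisfies (14), then* **(E)** *holds.*

*(iii) For every QG solution and every initial position $X\in\mathbb R^{Nd}$, the feedbacks $\overline\alpha^i=(R^i)^{-1}\nabla v^i$ are admissible and form a Nash equilibrium among admissible strategies. Moreover $J^i(X,\overline\alpha)=\lambda^i$ for all $i$.*

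*Proof.* **Step 1: parts (i) and (ii).** By (8), the Hessian of $f^i$ is $2Q^i_{ii}$ whatever the measures are, and
$$
\nabla f^i(\mu^i)+(A^i)^TR^iA^i\mu^i=2\sum_{j=1}^NQ^i_{ij}(\mu^j-\overline X_i^j)+(A^i)^TR^iA^i\mu^i=2(P-\mathcal B\mu)_i .
$$
So Lemma 2.1 and Proposition 2.2(i) give (i). In view of (13), the formulas (14) hold exactly when $G^iV^i=\nu^i$ for all $i$. Hence (ii) follows from (i) and Proposition 2.2(ii).

**Step 2: averaging over the other players.** By (13), $\overline\alpha^j(x)=A^jx+G^j(x-\mu^j)$. This feedback is admissible by Proposition 2.1.

Let player $i$ use any admissible control $\alpha$, while every $j\ne i$ uses $\overline\alpha^j$. Let $m_t^j$ be the law of $X^j_t$, and put $f:=f^i(\cdot\,;m)$. The states are independent, so $\mathbb EF^i(X_t)=\mathbb Ef^i(X^i_t;m_t)$. By (8) and Proposition 2.1, the coefficients of the polynomial $f^i(\cdot\,;m_t)$ converge to those of $f$. Therefore
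$$
\big|\mathbb EF^i(X_t)-\mathbb Ef(X^i_t)\big|\le\varepsilon(t)\big(1+\mathbb E|X^i_t|^2\big),
$$
where $\varepsilon$ is bounded and tends to $0$. Since $\int_0^T\mathbb E|X^i_t|^2dt=O(T)$ by (3), the integral of the right-hand side over $[0,T]$ is $o(T)$. Dropping the index $i$ from now on, we obtain
$$
J=\liminf_{T\to\infty}\frac{C(T)}T,\qquad C(T):=\mathbb E\int_0^T\Big(\tfrac12|\alpha_t|_R^2+f(X_t)\Big)dt .
$$

**Step 3: verification.** By the HJB equation, for all $y,a\in\mathbb R^d$,
$$
\tfrac12|a|_R^2+f(y)+\operatorname{tr}(\nu D^2v)+\nabla v(y)^T(Ay-a)=\lambda+\tfrac12|a-\overline\alpha(y)|_R^2 .
$$
Apply Itô's formula to $v(X_t)$. The stochastic integral has mean zero because $\mathbb E|X_t|^2$ is locally bounded. Hence
$$
C(s)=\lambda s+v(X_0)-\mathbb Ev(X_s)+\tfrac12\,\mathbb E\int_0^s|\alpha_t-\overline\alpha(X_t)|_R^2\,dt. \tag{15}
$$
If the player uses $\overline\alpha$, the last term vanishes and $\mathbb Ev(X_s)$ is bounded. So $J=\lambda$.

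For a general admissible $\alpha$ we average the terminal time. Subtracting (3) at the times $T$ and $s$ shows that, for $g=f$ and for $g=v$,
$$
\int_s^T\mathbb E\,g(X_t)\,dt=o(T)\qquad\text{uniformly in }s\in[T-1,T]. \tag{16}
$$
The cost of the control is nonnegative. So (15) and (16) with $g=f$ give, uniformly in such $s$,
$$
C(T)\ge C(s)+\int_s^T\mathbb Ef(X_t)\,dt\ge\lambda T-\mathbb Ev(X_s)-o(T).
$$
Integrate over $s\in[T-1,T]$ and use (16) with $g=v$. This yields $C(T)\ge\lambda T-o(T)$, so $J\ge\lambda$. $\diamond$

**Remark 3.1.** Step 1 of the proof in [2] passes from an identity equivalent to (12) to $S=0$. But a vanishing quadratic form only forces $S+S^T=0$. Our computation shows what **(E1)** means: the stationary flux $mSz$ of every player is zero, whereas the KFP equation only asks that it be divergence free.

**Remark 3.2.** The inequality $Q^i_{ii}>0$ was used only for the minimization in Proposition 2.2, which is not needed under **(E1)**. Elsewhere $M>0$ suffices. So under **(E1)** the theorem remains true if $Q^i_{ii}>0$ is weakened to $2Q^i_{ii}+(A^i)^TR^iA^i>0$. This is the weaker hypothesis mentioned in [2, Remark 2.2].

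## 4 Nearly identical players

Following [1, 2], call the players *nearly identical* if they share $A$, $\sigma$ and $R$, and if for all distinct $i,j,k$
$$
Q^i_{ii}=Q,\quad Q^i_{ij}=\tfrac12B,\quad Q^i_{jj}=C_i,\quad Q^i_{jk}=D_i,\quad\overline X_i^i=h,\quad\overline X_i^j=\Delta .
$$
They then share the pair $(G,V)$.

**Corollary 4.1.** *Assume* **(H)** *and that the players are nearly identical. The QG solutions with $m^1=\dots=m^N$ correspond bijectively to the solutions $\mu\in\mathbb R^d$ of*
$$
\Big(Q+\tfrac12A^TRA+\tfrac{N-1}2B\Big)\mu=Qh+\tfrac{N-1}2B\Delta. \tag{17}
$$
*Each has $v^1=\dots=v^N$ and gives a Nash equilibrium. Each satisfies (14) if and only if* **(E1)** *holds.*

*Proof.* When all the means equal $\mu$, every block row of $\mathcal B\mu=P$ reduces to (17). Apply Theorem 1. $\diamond$

## 5 The large population limit

Consider nearly identical players with $A,\sigma,R,h,\Delta$ independent of $N$. Suppose that, as $N\to\infty$ and for each $i$,
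$$
Q^N\to\hat Q,\quad(N-1)B^N\to\hat B,\quad(N-1)C^N_i\to\hat C,\quad(N-1)^2D^N_i\to\hat D. \tag{18}
$$
The *mean field system* is (9) with $f=\hat f[m]$. Here, for $m$ with mean $\mu$ and covariance $V$,
$$
\hat f[m](x):=|x-h|^2_{\hat Q}+(x-h)^T\hat B(\mu-\Delta)+\operatorname{tr}(\hat CV)+(\mu-\Delta)^T(\hat C+\hat D)(\mu-\Delta).
$$
Set $\mathcal B_\infty:=\hat Q+\frac12A^TRA+\frac12\hat B$. The next result corrects [2, Theorem 3] in the same way as above, and removes the Sylvester conditions from its convergence statement.

**Theorem 2.** *Assume $\nu,R,\hat Q>0$.*

*(i) The QG solutions of the mean field system correspond bijectively to the solutions of $\mathcal B_\infty\mu=\hat Qh+\frac12\hat B\Delta$. They are given by (5) and (11) with $Q=\hat Q$. Each satisfies the formulas (14) if and only if the positive definite solution of (6), with $Q=\hat Q$, solves (7).*

*(ii) Assume also (18) and that $\mathcal B_\infty$ is invertible. For large $N$ the game has exactly one identically distributed QG solution $(v_N,m_N,\lambda^1_N,\dots,\lambda^N_N)$. It converges to the solution in (i): $v_N\to v$ in $C^1_{\rm loc}$, $D^2v_N\to D^2v$ uniformly, $m_N\to m$ in $C^k(\mathbb R^d)$ for every $k$, and $\lambda^i_N\to\lambda$ for each $i$.*

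*Proof.* Part (i) follows from Lemma 2.1 with $f=\hat f[m]$ and from Proposition 2.2.

For (ii), let $\Phi_N$ and $\hat\Phi$ be the functions $\Phi$ built from $Q^N$ and $\hat Q$. For large $N$ we have $Q^N\ge\hat Q/2$, and the solution $(G_N,V_N)$ of (5) is the minimizer of $\Phi_N$. Hence
$$
\hat\Phi(G_N,V_N)\le2\Phi_N(G_N,V_N)\le2\Phi_N(\nu,I)=O(1).
$$
So these pairs stay in a compact sublevel set of $\hat\Phi$. Every limit point solves (5) with $Q=\hat Q$, and uniqueness gives $(G_N,V_N)\to(G,V)$.

The matrix in (17) tends to $\mathcal B_\infty$. It is therefore invertible for large $N$, and $\mu_N\to\mu$. By (8) and (18), the coefficients of $f^i(\cdot\,;m_N)$ tend to those of $\hat f[m]$. Thus all the parameters in (10) converge, by (11), and the stated convergences follow. $\diamond$

## 6 Examples

### 6.1 The Sylvester equation is not necessary

Take $d=2$, any $N$, and for every player
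$$
A=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad R=I,\qquad\sigma=\sqrt2\,I,\qquad F^i(X)=\tfrac12|X^i|^2 .
$$
Then **(H)** holds, $\nu=I$ and $\mathcal B=-I$. The triple
$$
v(x)=\tfrac12|x|^2,\qquad m=\mathcal N(0,I),\qquad\lambda=2
$$
solves (9). Indeed, $x^TAx=0$, so the HJB equation reads $-2+\frac12|x|^2+2=\frac12|x|^2$. The flux is $-mAx$, and its divergence $m\,(x^TAx-\operatorname{tr}A)$ is zero.

On the other hand, (6) gives $Y=\sqrt2\,I$, and (7) reads $0=2A$. So a QG solution exists although **(E)** fails, and its matrix $\Sigma=I$ does not solve (6). The same data disprove the necessity of the Sylvester equation in [2, Theorems 2 and 3].

### 6.2 The terminal term in the verification

The verification in [2] discards $\mathbb Ev(X_T)/T$ by appealing to a uniform bound on second moments. Definition 2.1 does not provide such a bound.

To see this, let $X^*_t$ be a player's equilibrium state. Choose a deterministic $C^1$ path $\psi$ with $\int_0^\infty|\psi|^2dt<\infty$ and $|\psi(n)|=n$ for $n=0,1,2,\dots$. The control $\overline\alpha(X^*_t)+A\psi(t)-\dot\psi(t)$ produces the state $X_t=X^*_t+\psi(t)$. By the Cauchy–Schwarz inequality the limits in (3) are unchanged, so this control is admissible. Yet $\mathbb E|X_n|^2/n\to\infty$. The average over $[T-1,T]$ in Step 3 is what allows Theorem 1 to cover such deviations.

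## References

[1] M. Bardi, Explicit solutions of some linear-quadratic mean field games, *Netw. Heterog. Media* 7 (2012), 243–261.

[2] M. Bardi and F. S. Priuli, Linear-quadratic $N$-person and mean-field games with ergodic cost, *SIAM J. Control Optim.* 52 (2014), 3022–3052; arXiv:1401.1421.

[3] Y. Chen, T. Georgiou and M. Pavon, Optimal control of the state statistics for a linear stochastic system, arXiv:1503.04885.

[4] A. Cohen and J. Jian, Turnpike properties in linear quadratic Gaussian $N$-player differential games, arXiv:2507.11632.

[5] C. Godrèche and J.-M. Luck, Characterising the nonequilibrium stationary states of Ornstein–Uhlenbeck processes, arXiv:1807.00694.

[6] R. E. Kalman, Contributions to the theory of optimal control, *Bol. Soc. Mat. Mexicana* 5 (1960), 102–119.

[7] J.-M. Lasry and P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007), 229–260.

[8] H. Mei, Q. Wei and J. Yong, Optimal ergodic control of linear stochastic differential equations with quadratic cost functionals having indefinite weights, arXiv:2004.11088.

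[9] H. Mohammadi, A. Zare, M. Soltanolkotabi and M. R. Jovanović, Convergence and sample complexity of gradient methods for the model-free linear quadratic regulator problem, arXiv:1912.11899.

[10] F. S. Priuli, Linear-quadratic $N$-person and mean-field games: infinite horizon games with discounted cost and singular limits, *Dyn. Games Appl.* 5 (2015); arXiv:1403.4090.

[11] J. C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, *IEEE Trans. Automat. Control* 16 (1971), 621–634.
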